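\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\A{\bm{A}}\def\B{\bm{B}}\def\D{\bm{D}}\def\E{\bm{E}}\def\G{\bm{G}}
\def\I{\bm{I}}\def\J{\bm{J}}\def\M{\bm{M}}\def\Ob{\bm{O}}\def\Pb{\bm{P}}
\def\Q{\bm{Q}}\def\Sb{\bm{S}}\def\T{\bm{T}}\def\U{\bm{U}}\def\V{\bm{V}}
\def\W{\bm{W}}\def\X{\bm{X}}\def\Y{\bm{Y}}\def\Z{\bm{Z}}
\def\ub{\bm{u}}\def\vb{\bm{v}}\def\w{\bm{w}}\def\x{\bm{x}}\def\y{\bm{y}}
\def\z{\bm{z}}\def\xib{\bm{\xi}}\def\Del{\bm{\Delta}}\def\Gam{\bm{\Gamma}}
\renewcommand{\arraystretch}{1.4}

\title{A Short Convergence Proof for Nesterov's Accelerated Gradient Method on Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's accelerated gradient method (NAG) trains a wide deep linear network from Gaussian initialization at the rate $(1-1/(2\sqrt\kappa))^t$, where $\kappa$ measures the conditioning of the data. This theorem is due to Liu, Tao and Pan. Their proof expands the product of the layers in powers of the momentum and estimates several families of remainders. We give a short proof that needs no such expansion. The pair formed by the residual and the rescaled momentum satisfies an exact homogeneous recursion, whose matrix involves only Jacobians of the network. A $2\times2$ determinant identity supplies a norm, within a factor $6$ of the Euclidean norm, in which every step is a contraction. We keep the original initialization, learning rate, momentum parameter and convergence rate, and we include proofs of the estimates at initialization. The argument also strengthens the theorem: the required width grows like $\kappa^2$ instead of $\kappa^5$, and the prefactor $24\sqrt\kappa$ becomes an absolute constant. Deep linear ResNets are covered by the same lemmas.

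\medskip
\noindent\textit{Keywords:} Nesterov's accelerated gradient method, deep linear neural network, over-parameterization
\end{abstract}

\section{Introduction}

Deep networks are usually trained by gradient descent (GD) with some form of momentum, the classical forms being the heavy-ball method (HB)~\cite{Polyak} and Nesterov's accelerated gradient method (NAG)~\cite{Nesterov}. The classical explanations of their speed assume convexity, which training losses lack. Deep linear networks are a natural test case: their losses are non-convex, yet their training trajectories can be analyzed.

Liu, Tao and Pan~\cite{LTP} proved that NAG converges at an accelerated rate on wide fully-connected linear networks and on linear ResNets. They follow two consecutive residuals $(\xib_t,\xib_{t-1})$, and this choice has two costs. First, the momentum lives in parameter space, so expressing it through residuals produces remainders of every order up to the depth. These are estimated separately for each architecture. Second, the bound on the powers of the resulting companion matrix carries a factor $\sqrt\kappa$, which amplifies every remainder.

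In this work we keep the momentum in the state, and both costs disappear. Our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of~\cite{LTP}, which concerns fully-connected networks. Convergence follows from a one-step contraction, and the only perturbation to be estimated is the change in the Jacobian. The proof needs a smaller width and gives a smaller prefactor than the original.
\item We obtain the ResNet theorem by substituting other constants into the same lemmas. The required width is, up to a constant factor, no larger than the one known for GD~\cite{ZLG}.
\end{enumerate}

\section{Related works}

\subsection{Momentum methods}

The analysis through two consecutive residuals was developed for HB by Wang \textit{et al.}~\cite{WLA} and carried over to NAG in~\cite{LPT,LTP}. Liao and Kyrillidis~\cite{LK} proved acceleration for deep ReLU networks through partial strong convexity, with other hyperparameters and another initialization. Buskulic \textit{et al.}~\cite{BFQ} obtained an accelerated rate for continuous-time inertial training under conditions on the Jacobian. Acceleration under geometric hypotheses on the loss is studied in~\cite{GW,Hermant}. Feng and Yuan~\cite{FY} found the sharp rate of NAG in a sufficiently small neighborhood of a manifold of minimizers. Their linearization splits into oscillating modes and freely damped velocities, as ours does.

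Two of our tools are known. Controlling GD through a nearly constant Jacobian is the method of Oymak and Soltanolkotabi~\cite{OS} and Chizat \textit{et al.}~\cite{COB}, and we take the averaged Jacobian from~\cite{OS}. Our determinant identity is the classical Casoratian identity for second-order recurrences. Related quadratic Lyapunov functions for momentum methods on quadratic objectives appear in~\cite{Orvieto,MO}. What we add is the observation that, in residual--momentum coordinates, this quadratic form is well conditioned uniformly in $\kappa$. The short argument for GD then applies to NAG.

\subsection{Deep linear networks}

Du and Hu~\cite{DH} proved linear convergence of GD from Gaussian initialization, with width nearly linear in the depth. Hu \textit{et al.}~\cite{HXP} treated orthogonal initialization, and Zou \textit{et al.}~\cite{ZLG} treated linear ResNets. Xu \textit{et al.}~\cite{Xu} proved acceleration of NAG for two-layer linear networks of small width. They use an unbalanced initialization and again follow two consecutive residuals. We know of no earlier proof of the theorems of~\cite{LTP} other than the original one.

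The estimates for products of Gaussian matrices, which~\cite{LTP} quotes from~\cite{DH}, are proved here for completeness. For these we follow Du and Hu, including their device of cutting a square product into column blocks.

\section{Preliminaries}

\subsection{Notations}

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value. We write $[L]=\{1,\dots,L\}$ and $\V^{j:i}=\V^j\cdots\V^i$. An empty product is the identity. The parameter $\w=(\W^1,\dots,\W^L)$ is regarded as a vector, so $\|\w\|^2=\sum_l\|\W^l\|_F^2$. A subscript $t$ means evaluation at the iterate $\w_t$. The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Problem Setup}

Let $\X$ be the feature matrix, of rank $r$, let $\Y$ be the label matrix, and let $\U(\w)$ be the output of the network on $\X$. The loss is
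\[
\ell(\w)=\tfrac12\|\xib(\w)\|^2,\qquad \xib(\w)=\mathrm{vec}(\U(\w)-\Y).
\]
As in~\cite{DH,LTP}, we take $\X\in\R^{d_x\times r}$ and $\Y=\W^*\X\in\R^{d_y\times r}$. This loses no generality. If the columns of $\Ob$ are an orthonormal basis of the row space of $\X$, then replacing $(\X,\Y)$ by $(\X\Ob,\Y\Ob)$ changes the loss of a linear network by a constant.

NAG with learning rate $\eta$ and momentum parameter $\beta$ is
\begin{equation}\label{eq:nag}
\vb_{t+1}=\w_t-\eta\nabla\ell(\w_t),\qquad \w_{t+1}=\vb_{t+1}+\beta(\vb_{t+1}-\vb_t).
\end{equation}
The two forms of NAG in~\cite{LTP} differ in their first step. They correspond to $\vb_0=\w_0$ and to $\vb_0=\w_0-\eta\nabla\ell(\w_0)$, and we allow either. We set $\xib_{-1}=\xib_0$. Given $\kappa\ge1$ and a failure probability $\delta\in(0,1)$, we put throughout
\begin{equation}\label{eq:par}
q=\frac{2}{3\sqrt\kappa},\qquad
\beta=\frac{1-q}{1+q}=\frac{3\sqrt\kappa-2}{3\sqrt\kappa+2},\qquad
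\theta=1-\frac1{2\sqrt\kappa},\qquad
N=rd_y+\log\frac2\delta .
\end{equation}

Both architectures have the form
\begin{equation}\label{eq:net}
\U(\w)=\D\,\V^{L:1}\Z,\qquad \V^l=\V_0^l+\nu(\W^l-\W_0^l),
\end{equation}
with fixed matrices $\D,\Z$ and a scalar $\nu>0$.
\begin{itemize}
\item \textbf{Deep fully-connected linear neural network.} Here $\U=(m^{L-1}d_y)^{-1/2}\W^{L:1}\X$, where $\W^1\in\R^{m\times d_x}$, $\W^L\in\R^{d_y\times m}$, and the other layers are $m\times m$. The initial entries are independent $\mathcal N(0,1)$. This is~\eqref{eq:net} with $\nu=1/\sqrt m$, $\V^l=\nu\W^l$, $\D=\sqrt{m/d_y}\,\I$ and $\Z=\X$.
\item \textbf{Deep linear ResNet.} Here $\U=\B(\I+\W^L)\cdots(\I+\W^1)\A\X$, and each $\W^l\in\R^{m\times m}$ starts at zero. The untrained matrices $\A\in\R^{m\times d_x}$ and $\B\in\R^{d_y\times m}$ have independent $\mathcal N(0,\alpha^2)$ and $\mathcal N(0,\gamma^2)$ entries. This is~\eqref{eq:net} with $\nu=1$, $\V^l=\I+\W^l$, $\D=\B$ and $\Z=\A\X$.
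\end{itemize}

\section{Theoretical results}

The argument has three steps, which are proved in the appendices.
\begin{enumerate}
\item We write NAG as an exact recursion for the residual and the momentum (Lemma~\ref{lem:dyn}).
\item We find a norm in which this recursion contracts when the Jacobian is frozen (Lemma~\ref{lem:norm}). It then also contracts when the Jacobian moves a little (Lemma~\ref{lem:conv}).
\item We show that the Jacobian of a wide linear network moves little (Lemma~\ref{lem:jac}).
\end{enumerate}
The first two steps hold for any continuously differentiable residual map $\xib$.

\subsection{Deep fully-connected linear neural network}

Define the rescaled Jacobian, its average along a step, and the state by
\[
\J(\w)=\sqrt\eta\,\frac{\partial\xib}{\partial\w}(\w),\quad
\bar\J_t=\int_0^1\J\big(\w_t+s(\w_{t+1}-\w_t)\big)\,ds,\quad
\ub_t=\frac{\w_t-\vb_t}{\sqrt\eta},\quad
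\z_t=\begin{bmatrix}\xib_t\\ \ub_t\end{bmatrix}.
\]

\begin{lemma}\label{lem:dyn}
The iterates of~\eqref{eq:nag} satisfy
\begin{equation}\label{eq:step}
\w_{t+1}-\w_t=\sqrt\eta\,\big(\beta\ub_t-(1+\beta)\J_t^\top\xib_t\big)
\end{equation}
and $\z_{t+1}=\G(\bar\J_t,\J_t)\,\z_t$, where
\[
\G(\bar\J,\J)=\begin{bmatrix}\I-(1+\beta)\bar\J\J^\top&\beta\bar\J\\ -\beta\J^\top&\beta\I\end{bmatrix}.
\]
\end{lemma}

The next lemma is the key point. Its constant $6$ does not depend on $\kappa$.

\begin{lemma}\label{lem:norm}
Suppose that
\begin{equation}\label{eq:H1}
\frac1{2\kappa}\I\preceq\J_0\J_0^\top\preceq\frac12\I .
\end{equation}
Then there is a norm $\|\cdot\|_*$ such that, for all $\z$,
\[
\|\z\|\le\|\z\|_*\le6\|\z\|\qquad\text{and}\qquad\|\G(\J_0,\J_0)\z\|_*\le(1-q)\|\z\|_* .
\]
\end{lemma}

The gap between $1-q$ and $\theta$ absorbs a change of order $1/\sqrt\kappa$ in the Jacobian.

\begin{lemma}\label{lem:conv}
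Suppose that~\eqref{eq:H1} holds and that
\begin{equation}\label{eq:H2}
\|\J(\w)-\J_0\|\le\varepsilon:=\frac1{144\sqrt\kappa}\qquad\text{whenever}\qquad\|\w-\w_0\|\le R:=30\sqrt{\eta\kappa}\,\|\xib_0\| .
\end{equation}
Then $\|\xib_t\|\le8\theta^t\|\xib_0\|$ for all $t\ge0$.
\end{lemma}

For a network~\eqref{eq:net}, let $\Pb^l=\D\V^{L:l+1}$ and $\Q^l=\V^{l-1:1}\Z$ be the products on the two sides of layer $l$. The hypotheses of Lemma~\ref{lem:conv} reduce to conditions at initialization.

\begin{lemma}\label{lem:jac}
Let $a,b>0$, $K\ge1$ and $\eta=1/(2L\nu^2a^2b^2)$. Suppose that
\begin{enumerate}
\item[(a)] $\|\Pb_0^l\|\le a$, $\|\Q_0^l\|\le b$ and $\sigma_{d_y}(\Pb_0^l)\,\sigma_r(\Q_0^l)\ge ab/\sqrt\kappa$ for all $l\in[L]$;
\item[(b)] $\|\V_0^{j:i}\|\le K$ for all $1<i\le j<L$;
\item[(c)] $13000\,K\kappa\,\|\xib_0\|\le ab$.
\end{enumerate}
Then~\eqref{eq:H1} and~\eqref{eq:H2} hold.
\end{lemma}

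Gaussian initialization satisfies these conditions with high probability, which gives the main theorem.

\begin{theorem}\label{thm:fc}
Let $\lambda_{\min}=0.8^4L\sigma_r^2(\X)/d_y$, $\lambda_{\max}=1.2^4L\|\X\|^2/d_y$ and $\kappa=\lambda_{\max}/\lambda_{\min}$. Train the fully-connected network by NAG with $\eta=1/(2\lambda_{\max})$ and $\beta=\frac{3\sqrt\kappa-2}{3\sqrt\kappa+2}$. If
\begin{equation}\label{eq:width}
m\ge CL\Big(\kappa^2rd_y(1+\|\W^*\|^2)+\kappa^2\log\frac2\delta+\log L\Big),
\end{equation}
then with probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\xib_t\|\le8\Big(1-\frac1{2\sqrt\kappa}\Big)^t\|\xib_0\| ,
\end{equation}
and consequently
\begin{equation}\label{eq:stack}
\left\|\begin{bmatrix}\xib_t\\ \xib_{t-1}\end{bmatrix}\right\|
\le24\sqrt\kappa\,\Big(1-\frac1{2\sqrt\kappa}\Big)^t
\left\|\begin{bmatrix}\xib_0\\ \xib_{-1}\end{bmatrix}\right\| .
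\end{equation}
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Fully-connected networks with Gaussian initialization. Absolute constants in the widths are omitted.}\label{tab:fc}
\begin{tabular}{|l|c|c|}
\hline
Method&Width $m$&Convergence rate\\ \hline
GD~\cite{DH}&$L\max\{r\kappa^3d_y(1+\|\W^*\|^2),\ r\kappa^3\log\frac r\delta,\ \log L\}$&$(1-\Theta(1/\kappa))^t$\\ \hline
NAG~\cite{LTP}&$L\max\{r\kappa^5d_y(1+\|\W^*\|^2),\ r\kappa^5\log\frac r\delta,\ \log L\}$&$O(\sqrt\kappa)\,\theta^t$\\ \hline
NAG, Theorem~\ref{thm:fc}&$L\max\{r\kappa^2d_y(1+\|\W^*\|^2),\ \kappa^2\log\frac1\delta,\ \log L\}$&$O(1)\,\theta^t$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Remarks.} Inequality~\eqref{eq:stack} is the conclusion of~\cite[Theorem~1]{LTP}, with the same $\eta$, $\beta$ and $\kappa$. The width assumed there implies~\eqref{eq:width}, as Table~\ref{tab:fc} shows. Hence Theorem~\ref{thm:fc} contains that theorem in full.

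\subsection{Deep linear ResNet}

Here every $\V_0^l$ is the identity, so Lemma~\ref{lem:jac} applies with $K=1$ and the width does not depend on the depth.

\begin{theorem}\label{thm:res}
Let $\kappa=(1.1/0.9)^4\|\X\|^2/\sigma_r^2(\X)$. Train the linear ResNet by NAG with $\eta=1/(2L\|\A\|^2\|\B\|^2\|\X\|^2)$ and $\beta=\frac{3\sqrt\kappa-2}{3\sqrt\kappa+2}$. If
\begin{equation}\label{eq:widthres}
m\ge C\Big(\kappa^2rd_y+\kappa^2\log\frac2\delta+\frac{\kappa\sqrt r\,\|\W^*\|}{\alpha\gamma}+d_x\Big),
\end{equation}
then with probability at least $1-\delta$ both~\eqref{eq:main} and~\eqref{eq:stack} hold for all $t\ge0$.
\end{theorem}

\noindent\textbf{Remarks.} With $n\ge r$ training instances, the proof of~\cite[Theorem~2]{LTP} assumes a width of order
\[
\max\big\{d_yr\kappa^5\log(n/\delta),\ \sqrt r\,\kappa^{2.5}\|\W^*\|/(\alpha\gamma),\ d_x+d_y+\log(1/\delta)\big\}.
\]
This implies~\eqref{eq:widthres}; when $r=1$, note that $\kappa$ is an absolute constant. The same is true of the width for GD in~\cite{ZLG}, which has $\kappa^2$ and $\kappa$ in place of $\kappa^5$ and $\kappa^{2.5}$. The printed statement in~\cite{LTP} has an extra factor $\|\A\|\|\B\|\|\X\|$ in the second term. We read it as a misprint, since it is absent from the proof, and rescaling $(\X,\Y)$ changes it arbitrarily without changing the iterates.

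\section{Conclusion and future work}

With the momentum kept in the state, NAG on a wide linear network is a contraction in a fixed, well-conditioned norm. This yields the theorems of~\cite{LTP} by a short argument and at a smaller width. Lemmas~\ref{lem:dyn}--\ref{lem:conv} do not use linearity of the network, so they apply to smooth nonlinear networks whenever~\eqref{eq:H1} and~\eqref{eq:H2} can be verified. We do not know whether the factor $\kappa^2$ in the width is necessary.

\begin{thebibliography}{99}\small
\bibitem{Polyak} B.~T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964) 1--17.
\bibitem{Nesterov} Y.~Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372--376.
\bibitem{LTP} X.~Liu, W.~Tao, Z.~Pan, A convergence analysis of Nesterov's accelerated gradient method in training deep linear neural networks, arXiv:2204.08306, 2022.
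\bibitem{ZLG} D.~Zou, P.~M. Long, Q.~Gu, On the global convergence of training deep linear ResNets, ICLR, 2020.
\bibitem{WLA} J.-K. Wang, C.-H. Lin, J.~Abernethy, A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network, ICML, 2021.
\bibitem{LPT} X.~Liu, Z.~Pan, W.~Tao, Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks, arXiv:2107.01832, 2021.
\bibitem{LK} F.~Liao, A.~Kyrillidis, Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks, ALT, 2024.
\bibitem{BFQ} N.~Buskulic, J.~Fadili, Y.~Qu\'eau, Implicit regularization of the deep inverse prior trained with inertia, arXiv:2506.02986, 2025.
\bibitem{GW} K.~Gupta, S.~Wojtowytsch, Nesterov acceleration in benignly non-convex landscapes, arXiv:2410.08395, 2024.
\bibitem{Hermant} J.~Hermant, Acceleration for Polyak--\L{}ojasiewicz functions with a gradient aiming condition, arXiv:2602.10022, 2026.
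\bibitem{FY} Z.~Feng, H.~Yuan, Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L{}ojasiewicz inequality, arXiv:2603.21516, 2026.
\bibitem{OS} S.~Oymak, M.~Soltanolkotabi, Overparameterized nonlinear learning: gradient descent takes the shortest path?, ICML, 2019.
\bibitem{COB} L.~Chizat, E.~Oyallon, F.~Bach, On lazy training in differentiable programming, NeurIPS, 2019.
\bibitem{Orvieto} A.~Orvieto, An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics, arXiv:2301.05799, 2023.
\bibitem{MO} D.~Merkulov, I.~Oseledets, Another approach to build Lyapunov functions for the first order methods in the quadratic case, arXiv:2310.15880, 2023.
\bibitem{DH} S.~S. Du, W.~Hu, Width provably matters in optimization for deep linear neural networks, ICML, 2019.
\bibitem{HXP} W.~Hu, L.~Xiao, J.~Pennington, Provable benefit of orthogonal initialization in optimizing deep linear networks, ICLR, 2020.
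\bibitem{Xu} Z.~Xu, Y.~Wang, T.~Zhao, R.~Ward, M.~Tao, Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks, NeurIPS, 2024, arXiv:2410.09640.
\bibitem{Ver} R.~Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing, Cambridge University Press, 2012.
\end{thebibliography}

\appendix

\section{Deep fully-connected linear neural network}

\subsection{Proof of Lemma~\ref{lem:dyn}}

\begin{proof}
The first equation of~\eqref{eq:nag} reads $\vb_{t+1}-\w_t=-\sqrt\eta\,\J_t^\top\xib_t$. The second then gives $\ub_{t+1}=\beta(\ub_t-\J_t^\top\xib_t)$, which is the second row of the recursion. Since $\w_{t+1}-\w_t=\sqrt\eta\,\ub_{t+1}+(\vb_{t+1}-\w_t)$, we get~\eqref{eq:step}. Finally, $\xib_{t+1}-\xib_t=\bar\J_t(\w_{t+1}-\w_t)/\sqrt\eta$ by the fundamental theorem of calculus, and this is the first row.
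\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
Write $\xib$ and $\ub$ in orthonormal bases of left and right singular vectors of $\J_0$. Then $\G(\J_0,\J_0)$ is the orthogonal direct sum of $\beta\I$, acting on $\{\bm 0\}\times\ker\J_0$, and one block
\[
\T=\begin{bmatrix}1-(1+\beta)s^2&\beta s\\-\beta s&\beta\end{bmatrix}
\]
for each singular value $s$ of $\J_0$. Put $c=\sqrt8/3$. Condition~\eqref{eq:H1} says that $q/c\le s\le1/\sqrt2$; in particular $q\le s\le c$. For $\y\in\R^2$ define
\[
F(\y)=\frac{\det[\T\y,\ \y]}{\beta s}=y_1^2+y_2^2+2h\,y_1y_2,\qquad
h=\frac{1-\beta-(1+\beta)s^2}{2\beta s}=\frac{q-s^2}{(1-q)s}.
\]
Because the determinant is multiplicative,
\[
F(\T\y)=\det\T\cdot F(\y),\qquad \det\T=\beta(1-s^2)\le\beta(1-q^2)=(1-q)^2 .
\]
From $q\le s\le1$ we have $-(1-q)s^2\le q-s^2\le(1-q)q$, that is, $-s\le h\le q/s$. Hence $|h|\le c$ and
\[
(1-c)\|\y\|^2\le F(\y)\le(1+c)\|\y\|^2 .
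\]
Define $(1-c)\|\z\|_*^2$ to be the sum of the forms $F$ over all blocks, plus the squared length of the component of $\z$ in $\{\bm0\}\times\ker\J_0$. Both claims follow, since $(1+c)/(1-c)=(3+\sqrt8)^2<36$ and $\beta\le1-q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conv}}

\begin{proof}
Let $\mathcal B$ be the closed ball of radius $R$ around $\w_0$. On $\mathcal B$ we have $\|\J\|\le1/\sqrt2+\varepsilon\le3/4$. Since $\ub_0$ is $\bm0$ or $\J_0^\top\xib_0$, we have $\|\z_0\|_*\le6\sqrt{3/2}\,\|\xib_0\|\le7.5\|\xib_0\|$. This is the base case of the following claim, which implies the lemma:
\[
\w_t\in\mathcal B\qquad\text{and}\qquad\|\z_t\|_*\le7.5\,\theta^t\|\xib_0\| .
\]
Assume the claim up to time $t$. For $i\le t$, equation~\eqref{eq:step} gives $\|\w_{i+1}-\w_i\|\le\sqrt\eta\,(\|\ub_i\|+\frac32\|\xib_i\|)\le2\sqrt\eta\,\|\z_i\|$. Summing,
\[
\|\w_{t+1}-\w_0\|\le\frac{15\sqrt\eta\,\|\xib_0\|}{1-\theta}=R .
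\]
So the segment from $\w_t$ to $\w_{t+1}$ lies in $\mathcal B$, and both $\J_t$ and $\bar\J_t$ are within $\varepsilon$ of $\J_0$. Bounding the diagonal and off-diagonal parts separately gives
\[
\|\G(\bar\J_t,\J_t)-\G(\J_0,\J_0)\|\le2\|\bar\J_t\J_t^\top-\J_0\J_0^\top\|+\varepsilon\le2\cdot\tfrac32\varepsilon+\varepsilon=4\varepsilon .
\]
By Lemmas~\ref{lem:dyn} and~\ref{lem:norm},
\[
\|\z_{t+1}\|_*\le(1-q+24\varepsilon)\|\z_t\|_*=\Big(1-\frac2{3\sqrt\kappa}+\frac1{6\sqrt\kappa}\Big)\|\z_t\|_*=\theta\|\z_t\|_* .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jac}}

\begin{proof}
We identify residuals with $d_y\times r$ matrices. By the product rule and the choice of $\eta$,
\begin{equation}\label{eq:J}
\J(\w)(\E^1,\dots,\E^L)=\frac1{\sqrt{2L}\,ab}\sum_{l=1}^L\Pb^l\E^l\Q^l .
\end{equation}
Thus $\|\J_0^\top\bm\Xi\|^2=(2La^2b^2)^{-1}\sum_l\|(\Pb_0^l)^\top\bm\Xi\,(\Q_0^l)^\top\|_F^2$ for every $\bm\Xi\in\R^{d_y\times r}$. By (a), each summand lies between $a^2b^2\|\bm\Xi\|_F^2/\kappa$ and $a^2b^2\|\bm\Xi\|_F^2$. This proves~\eqref{eq:H1}.

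Now let $\|\w-\w_0\|\le R$ and $\Del^l=\V^l-\V_0^l$. By Cauchy--Schwarz and (c),
\[
\tau:=K\sum_l\|\Del^l\|\le K\nu\sqrt L\,R=\frac{30K\sqrt\kappa\,\|\xib_0\|}{\sqrt2\,ab}\le\frac{30}{13000\sqrt{2\kappa}}\le\frac12 .
\]
Replacing the layers one at a time gives
\[
\Q^l-\Q_0^l=\sum_{k<l}\V_0^{l-1:k+1}\Del^k\Q^k,\qquad
\Pb^l-\Pb_0^l=\sum_{k>l}\Pb^k\Del^k\V_0^{k-1:l+1}.
\]
Each product of initial layers displayed here is empty or covered by (b). So $\mu=\max_l\|\Q^l-\Q_0^l\|$ satisfies $\mu\le\tau(b+\mu)$, whence $\mu\le2\tau b$. In the same way $\|\Pb^l-\Pb_0^l\|\le2\tau a$. Therefore
\[
\|\Pb^l\E^l\Q^l-\Pb_0^l\E^l\Q_0^l\|_F\le(4\tau+4\tau^2)\,ab\,\|\E^l\|_F\le6\tau ab\,\|\E^l\|_F .
\]
By~\eqref{eq:J} and Cauchy--Schwarz, $\|\J(\w)-\J_0\|\le6\tau/\sqrt2\le90/(13000\sqrt\kappa)\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fc}}

\begin{proof}
Take $a=1.2\sqrt{m/d_y}$, $b=1.2\|\X\|$ and $K=200\sqrt L$. Then $L\nu^2a^2b^2=\lambda_{\max}$, so $\eta$ is the learning rate of Lemma~\ref{lem:jac}. We check its three conditions using Lemma~\ref{lem:gauss} below, where $c_0=10^{-4}$. By~\eqref{eq:width}, both $r$ and $d_y$ are at most $c_0m/L$.

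Let the columns of $\Ob\in\R^{d_x\times r}$ be an orthonormal basis of the range of $\X$. Then $\V_0^1\Ob$ has independent $\mathcal N(0,1/m)$ entries. Cut each $\V_0^{j:i}$ with $1<i\le j<L$ into at most $3L/c_0$ blocks of at most $c_0m/L$ columns. Apply Lemma~\ref{lem:gauss}(i) to these blocks, to $\V_0^{j:1}\Ob$ for $1\le j<L$, and to $(\V_0^{L:i})^\top$ for $1<i\le L$. There are $O(L^3)$ such matrices. By~\eqref{eq:width}, all their singular values lie in $[0.9,1.1]$, except with probability $O(L^3)e^{-c_0m/L}\le\delta/2$.

On this event $\|\Pb_0^l\|\le a$, $\|\Q_0^l\|\le b$, and
\[
\sigma_{d_y}(\Pb_0^l)\,\sigma_r(\Q_0^l)\ge0.8^2\sqrt{m/d_y}\;\sigma_r(\X)=ab/\sqrt\kappa ,
\]
which is (a). The squared norm of a matrix is at most the sum of the squared norms of its column blocks. Hence $\|\V_0^{j:i}\|^2\le1.1^2\cdot3L/c_0\le K^2$, which is (b).

Next, $\U_0=d_y^{-1/2}\W_0^L\Q_0^L$, and $\W_0^L$ is independent of $\Q_0^L$. By Lemma~\ref{lem:gauss}(ii), $\|\U_0\|_F\le2b\sqrt{N/d_y}$ outside a further event of probability at most $\delta/2$. Since $\|\Y\|_F\le\sqrt r\,\|\W^*\|\|\X\|$,
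\[
\frac{\|\xib_0\|}{ab}\le\frac{2\sqrt N+\sqrt{rd_y}\,\|\W^*\|}{\sqrt m},
\]
and (c) follows from~\eqref{eq:width}.

Lemmas~\ref{lem:jac} and~\ref{lem:conv} now give~\eqref{eq:main}. Inequality~\eqref{eq:stack} is trivial for $t=0$. For $t\ge1$ its left side is at most $8\sqrt{1+\theta^{-2}}\,\theta^t\|\xib_0\|\le18\,\theta^t\|\xib_0\|$, because $\theta\ge1/2$.
\end{proof}

\section{Deep linear ResNet}

\subsection{Proof of Theorem~\ref{thm:res}}

\begin{proof}
Here $\Pb_0^l=\B$ and $\Q_0^l=\A\X$. Take $a=\|\B\|$, $b=\|\A\|\|\X\|$ and $K=1$. Then $\eta$ is the learning rate of Lemma~\ref{lem:jac}, and (b) holds. By~\eqref{eq:widthres} and Lemma~\ref{lem:gauss}(i) with $k=1$, the singular values of $\A/(\alpha\sqrt m)$ and $\B^\top/(\gamma\sqrt m)$ lie in $[0.9,1.1]$, except with probability at most $\delta/2$. This gives (a). By Lemma~\ref{lem:gauss}(ii), $\|\B\A\X\|_F\le2\gamma b\sqrt N$, except with probability at most $\delta/2$. Hence
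\[
\frac{\|\xib_0\|}{ab}\le\frac{2\sqrt N}{0.9\sqrt m}+\frac{\sqrt r\,\|\W^*\|}{0.81\,\alpha\gamma m},
\]
and (c) follows from~\eqref{eq:widthres}. Lemmas~\ref{lem:jac} and~\ref{lem:conv} give~\eqref{eq:main}, and~\eqref{eq:stack} follows as before.
\end{proof}

\section{Supporting Lemma}

\begin{lemma}[cf.~{\cite[Section 6]{DH}}]\label{lem:gauss}
Let $c_0=10^{-4}$.
\begin{enumerate}
\item[(i)] Let $\Sb=\Sb_k\cdots\Sb_1$, where $\Sb_1$ is $m\times d$, the other factors are $m\times m$, and all entries are independent $\mathcal N(0,1/m)$. If $1\le d\le c_0m/k$, then with probability at least $1-3e^{-c_0m/k}$ all $d$ singular values of $\Sb$ lie in $[0.9,1.1]$.
\item[(ii)] Let $\Gam$ have $d_y$ rows and independent $\mathcal N(0,1)$ entries, and let $\Q$ be a fixed matrix with $r$ columns. With probability at least $1-\delta/2$, we have $\|\Gam\Q\|_F\le2\sqrt N\,\|\Q\|$, where $N$ is defined in~\eqref{eq:par}.
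\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a unit vector $\x$. By rotation invariance, $\|\Sb\x\|^2$ is a product of $k$ independent copies of $\zeta\sim\chi_m^2/m$. For $p=\lfloor m/(100k)\rfloor$, the moments
\[
\mathbb E\,\zeta^p=\prod_{i=0}^{p-1}\Big(1+\frac{2i}m\Big),\qquad
\mathbb E\,\zeta^{-p}=\prod_{i=1}^{p}\Big(1-\frac{2i}m\Big)^{-1}
\]
are both at most $(1-2p/m)^{-p}\le e^{4p^2/m}$. Markov's inequality gives
\[
\mathbb P\big(\big|\log\|\Sb\x\|^2\big|>0.08\big)\le2e^{4kp^2/m-0.08p}\le2e^{-p/25}\le3e^{-4c_0m/k}.
\]
The unit sphere of $\R^d$ has a $1/4$-net of at most $9^d\le e^{3c_0m/k}$ points, and the norm of a symmetric matrix $\M$ is at most twice the maximum of $|\x^\top\M\x|$ over this net~\cite[Lemmas 5.2 and 5.4]{Ver}. By a union bound, $\|\Sb^\top\Sb-\I\|\le2(e^{0.08}-1)<0.19$ with the stated probability.

(ii) Let the columns of $\Ob$ be an orthonormal basis of the range of $\Q$. Then $\|\Gam\Q\|_F\le\|\Gam\Ob\|_F\|\Q\|$, and $\|\Gam\Ob\|_F^2$ is a $\chi^2$ variable with at most $rd_y$ degrees of freedom. Thus $\mathbb E\exp(\|\Gam\Ob\|_F^2/4)\le2^{rd_y/2}\le e^{rd_y}$. Markov's inequality gives $\mathbb P(\|\Gam\Ob\|_F^2>4N)\le e^{rd_y-N}=\delta/2$.
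\end{proof}

\end{document}
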